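# Minimal Editing of Nearest Neighbor Decision Rules: Degenerate Data and the *k*-NN Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Voronoi editing removes training points without moving the decision boundary of the nearest neighbor (*NN*) rule. The edited set is known to be of minimal size if the whole data set is in general position. We strengthen this theorem in two directions.

First, general position is replaced by a local condition on the labels. If the data are not all collinear, and no Delaunay polygon has four consecutive vertices labelled *A, A, B, B* with $A\ne B$, then every decision-boundary consistent subset contains the Voronoi edited set. This holds in every dimension $d\ge2$ and for any number of classes. No weaker condition on the label sequences of the polygons suffices.

Second, we treat the *k-NN* rule for odd $k$ and two classes, assuming that both decisions occur and that differently labelled pairs have distinct bisectors. Minimal editing is reduced exactly to two covering problems. In the plane, for fixed $k$ and $\varepsilon>0$, a consistent subset within a factor $1+\varepsilon$ of the minimum is found in polynomial time. Finding the exact minimum is NP-hard for every odd $k\ge3$, even for planar data in general position.

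## 1. Introduction

The nearest neighbor rule [CH67] stores a set $P$ of $n$ labelled points in $\mathbf R^d$ and gives a query the label of the closest one. The *k-NN* rule takes a vote among the $k$ closest, and its error approaches the Bayes error when $k$ grows suitably with $n$ [St77]. Since the work of Hart [Ha68], many schemes have been devised for storing only part of $P$. A subset is *decision-boundary consistent*, or simply *consistent*, if it yields the same classifier as $P$ on the whole space.

Bhattacharya, Poulsen and Toussaint [BPT] proved that the points with a Voronoi neighbor of another class form a consistent subset for the *NN*-rule. They also showed that this *Voronoi edited set* is of minimal size when $P$ is in general position. Output-sensitive algorithms for computing it were given later [Cl94], [Ep22], [Fl22].

The strongest minimality theorem known to us is due to Rohrer and Weber [RW23]: the edited set is the unique minimum if no three data points are collinear and no four are cocircular. They also proved that finding the minimum for arbitrary data is NP-hard when $d\ge2$. Both minimality proofs rely on different pairs of data points having different bisectors. This requirement involves all the data, including points far from the decision boundary, and quantized measurements easily violate it.

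For the *k-NN* rule, Bhattacharya and Kaller [BK98] identified points that every consistent subset must contain. They showed how to enlarge this set to a consistent one, which need not be of minimal size.

In this paper we first show that, for non-collinear data, only one kind of degeneracy can spoil the minimality of Voronoi editing, and that it is visible in the Voronoi diagram. The data may otherwise contain any number of collinear triples, cocircular quadruples and repeated bisectors. The proof replaces the bisector argument by a minimum principle. We then describe the smallest consistent subsets for the two-class *k-NN* rule, for odd $k$ and distinct bisectors. For fixed $k\ge3$ in the plane, we show that the minimum can be approximated arbitrarily well in polynomial time but is NP-hard to attain.

## 2. Voronoi Editing Without General Position

### 2.1 The Local Structure of the Decision Boundary

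The proofs use induction through spheres. A *data set* is therefore a finite set of distinct labelled points, either in $\mathbf R^d$ or in the unit sphere $\mathbf S^d$ with arc length as distance.

Let $\rho_P(x)$ be the distance from $x$ to $P$, and let $N_P(x)$ be the set of nearest neighbors of $x$ in $P$. A *class region* is the union of the closed Voronoi cells of one class. Two data sets are *equivalent* if they have the same class regions, so a consistent subset is a subset equivalent to $P$. The *decision boundary* $\Gamma$ consists of the points lying in two or more class regions.

Suppose that $p$ and $q$ have different labels and $N_P(y)=\{p,q\}$ for some $y$. The intersection of their cells is then a *wall*, and $p,q$ are its *owners*. For $d\ge2$ every wall is connected. The Voronoi edited set $P_V$ is the set of all owners. If at least two classes are present, it is consistent without any assumption on position [BPT], [Ep22].

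A *Delaunay polygon* is a set $N_P(x)$ whose convex hull is two-dimensional. Its points lie on a circle and so are cyclically ordered. In $\mathbf S^1$ we regard $P$ itself as a Delaunay polygon if $|P|\ge3$.

**Definition:** A pair $p,q$, and the wall it owns, are *loose* if some Delaunay polygon has four distinct consecutive vertices $p',p,q,q'$ labelled $A,A,B,B$, where $A\ne B$.

We use the following standard fact. If $x$ moves slightly in a direction $v$, its nearest neighbors become those points of $N_P(x)$ that have the largest inner product with $v$. Hence the walls through $x$ correspond to the edges of the convex hull of $N_P(x)$ with differently labelled ends. The edge graph of a polytope is connected, so $\Gamma$ is the union of the walls.

For $d\ge2$ and $x\in\Gamma$, let $u_p$ be the unit tangent vector at $x$ pointing to $p\in N_P(x)$. With the labels of their points, these vectors form a data set $P_x$ in $\mathbf S^{d-1}$, which is a similar copy of $N_P(x)$. The same fact gives three properties:

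1. The owners in $P_x$ correspond to the owners of the walls through $x$.
2. Every loose pair of $P_x$ comes from a loose wall through $x$.
3. If $Q$ is equivalent to $P$, then $Q_x$ is equivalent to $P_x$.

### 2.2 The Minimality Theorem

Let $Q$ be equivalent to $P$, not necessarily a subset of it, and put
$$h=\rho_Q-\rho_P.$$
Call $Q$ *admissible* on $C\subseteq\Gamma$ if $h\ge0$ on $C$ and $Q$ contains the owners of every loose wall in $C$. The first condition is automatic when $Q\subseteq P$.

**Lemma 1:** In $\mathbf S^1$, if $Q$ is admissible on $\Gamma$, then $Q$ contains every owner.

**Proof:** Let $p,q$ own a wall that is not loose. One of them, say $p$, has no cyclic neighbor of its own class. Its cell is then a connected component of a class region, and both ends of this arc lie in $\Gamma$.

A cell of $Q$ containing $p$ must lie in this arc, and so must its data point $a$. If $a\ne p$, then $a$ is closer than $p$ to one end of the arc, contradicting $h\ge0$. Thus $p\in Q$.

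At a common end $y$ of the cells of $p$ and $q$ we now have $h(y)=0$. The set $N_Q(y)$ has at least two points, and only $p$ and $q$ lie at the required distance from $y$. Hence $q\in Q$. Q.E.D.

**Lemma 2:** In $\mathbf R^d$ or $\mathbf S^d$, $d\ge2$, let $Q$ be admissible on a connected component $C$ of $\Gamma$. If $h$ attains its infimum over $C$, then $Q$ contains the owners of all walls in $C$.

**Proof:** (*by induction on $d$*) Let $x$ minimize $h$ over $C$. We first show that $Q_x$ is admissible on the whole decision boundary of $P_x$.

Let $v$ lie on that boundary. A short motion from $x$ in direction $v$ stays in $C$, so the one-sided derivative of $h$ along it is nonnegative. This derivative equals
$$\cos\rho_{P_x}(v)-\cos\rho_{Q_x}(v).$$
Therefore $\rho_{Q_x}(v)\ge\rho_{P_x}(v)$. If $u_p,u_q$ is a loose pair of $P_x$, then $p,q\in Q$. In that case $h(x)=0$, and so $u_p,u_q\in Q_x$. This proves admissibility.

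If $d=2$, apply Lemma 1. If $d>2$, apply the induction hypothesis to each component of the decision boundary of $P_x$, which is compact. In both cases $Q_x$ contains every owner of $P_x$.

Now let $p$ own a wall $W$ through $x$. We have found a point $a\in Q$ on the geodesic from $x$ through $p$, at distance $h(x)$ beyond $p$. Suppose that $h(x)>0$. Choose $y\in W$ different from $x$ and, on the sphere, from its antipode. The line or great circle through $x,p,a$ meets the bisector containing $W$ only at these excluded points, so it misses $y$. The triangle inequality is therefore strict:
$$h(y)\le \operatorname{dist}(y,a)-\operatorname{dist}(y,p)<\operatorname{dist}(p,a)=h(x).$$
This contradicts the choice of $x$. Hence $h(x)=0$ and $p=a\in Q$.

It follows that $h$ vanishes on all walls through $x$, and these form a neighborhood of $x$ in $C$. The set of minimizers is thus open and closed in $C$, so it equals $C$. The argument then applies to every wall in $C$. Q.E.D.

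An unbounded component might approach its infimum only at infinity. In the plane we exclude this by following an angle along the boundary, in the spirit of Sturm's comparison theorem. Reflecting data points across walls is a familiar device in the recognition of Voronoi diagrams [AB85].

**Lemma 3:** Let $P\subset\mathbf R^2$ be non-collinear, and let $Q$ be admissible on a component $C$ of $\Gamma$. Then $h$ vanishes somewhere on $C$.

**Proof:** (*by contradiction*) Suppose $h>0$ on $C$. Then $C$ has no loose wall. Also, no wall is a full line, since all of $P$ would then lie on the line through its owners.

Cut the walls of $C$ at finitely many points into open *pieces* on which $N_Q$ is constant. On each piece, $N_Q$ consists of two points that are mirror images in the line of the piece.

Give a piece a unit direction $\tau$. Let $p$ be an owner of its wall, $\nu$ the unit normal pointing to the side of $p$, and $a$ the point of $N_Q$ on that side. Define $\theta\in(-\pi,\pi)$ by
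$$a-p=|a-p|\,(\nu\cos\theta+\tau\sin\theta).$$
The value $\pi$ is excluded by the following observation.

(∗) If $p$ and $a$ lie strictly on the same side of a line through $y$, and $|a-y|>|p-y|$, then $a-p$ does not point perpendicularly toward the line.

By mirror symmetry both owners give the same $\theta$. Reversing $\tau$ changes its sign. If the piece is unbounded in direction $\tau$, then $h>0$ forces $\langle a-p,\tau\rangle\le0$, and so $\theta\le0$.

Otherwise the piece ends at a point $y$, and we define its *successor*.

- If $y$ is interior to the wall, the successor is the next piece of that wall.
- If $y$ is an end of the wall, then $N_P(y)$ is a Delaunay polygon. Since the wall is not loose, one owner has differently labelled neighbors on both sides in this polygon. Take this owner as $p$. Its cell has a second wall at $y$, and the successor is the first piece of that wall, directed away from $y$.

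In both cases $p$ also owns the successor. Let $\tau',a',\theta'$ be the quantities belonging to the successor. After a reflection we may assume that $p$ lies to the left of $\tau$. Measure angles counterclockwise from $\tau$. Then $\tau'$ has angle $\alpha\in[0,\pi)$, and $\alpha>0$ exactly when $y$ is an end of the wall.

The cell of $u_p$ in $P_y$ is the arc $[\alpha,\pi]$. It is a component of a class region, so it is a union of cells of $Q_y$. Each of these has its data point in its interior. The cell beginning at $\alpha$ belongs to $a'$ and the cell ending at $\pi$ belongs to $a$. Thus
$$\alpha<\arg(a'-y)\le\arg(a-y)<\pi .$$

We pass from the first configuration to the second by two continuous motions. First rotate the directed line about $y$ from $\tau$ to $\tau'$. This increases $\theta$ by $\alpha$. Then move $a$ clockwise to $a'$ on the circle with center $y$ and radius $\rho_Q(y)$. Since $p$ is strictly inside this circle, $a-p$ also turns clockwise, and $\theta$ does not decrease. Throughout both motions $p$ and $a$ stay strictly to the left of the line, so (∗) keeps $\theta$ inside $(-\pi,\pi)$. Consequently
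$$\theta'\ge\theta+\alpha.$$

A sequence of successors cannot return to a directed piece, because it would pass the end of a wall and strictly increase $\theta$. It therefore stops at a piece that is unbounded in its forward direction. Hence $\theta\le0$ for every directed piece, and $\theta<0$ if its wall has an end ahead of it.

Direct any piece toward an end of its wall. Then $\theta<0$, while the opposite direction gives $-\theta\le0$. This is a contradiction. Q.E.D.

**Theorem 1:** Let $d\ge2$, and let $P$ be a non-collinear data set in $\mathbf R^d$ or any data set in $\mathbf S^d$. Let $Q$ be equivalent to $P$ and admissible on a component $C$ of $\Gamma$. Then $Q$ contains the owners of all walls in $C$.

**Proof:** By Lemma 2 it suffices to show that $\mu=\inf_C h$ is attained. Compactness settles $\mathbf S^d$, and Lemma 3 settles $\mathbf R^2$. Let $d\ge3$, assume the theorem for $\mathbf R^{d-1}$, and suppose that $\mu$ is not attained.

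Some wall $W\subseteq C$, with owners $p,q$, then contains points $y_j$ such that $h(y_j)\to\mu$, $|y_j|\to\infty$ and $y_j/|y_j|\to v$. Put $L=(p-q)^\perp$. The unit vector $v$ belongs to the recession cone of $W$, which is
$$K=\{w\in L:\ \langle p'-p,w\rangle\le0\text{ for all }p'\in P\}.$$
On $K$ consider the concave function
$$g(w)=\langle p,w\rangle-\max_{a\in Q}\langle a,w\rangle-\mu|w|.$$
If $y$ tends to infinity in $W$ with limiting unit direction $w$, then $h(y)\to\mu+g(w)$. Hence $g\ge0$ on $K$ and $g(v)=0$.

Let $P'$ and $Q'$ be the sets of points of $P$ and $Q$, respectively, with the largest inner product with $v$. Then $p,q\in P'$.

We may assume that $P'$ is not collinear. Indeed, if it is collinear, then $v$ is interior to $K$ relative to $L$. A nonnegative concave function with an interior zero vanishes identically, so $g=0$ on $K$. Since $P$ is not collinear, $K\ne L$. Since $\dim L\ge2$, some facet of $K$ contains a unit vector $w$. It satisfies $\langle p'-p,w\rangle=0$ for some $p'\in P$ off the line $pq$. We replace $v$ by $w$.

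Project $P'$ and $Q'$ orthogonally onto $v^\perp$, obtaining data sets $P^*$ and $Q^*$. For $z$ in any bounded part of $v^\perp$ and all large $t$, the set $N_P(z+tv)$ lies in $P'$ and projects onto $N_{P^*}(z)$. The same holds for $Q$. Thus $P^*$ and $Q^*$ are equivalent, and every Delaunay polygon of $P^*$ is a translate of one of $P$.

The projection of $W$ lies in a component $C^*$ of the decision boundary of $P^*$. Each $z\in C^*$ is joined to that projection by a bounded path in $C^*$. Translating the path shows that $z+tv\in C$ for all large $t$. Since $g(v)=0$, the set $Q'$ lies at height $\mu$ below $P'$ in direction $v$. Therefore
$$\mu\le h(z+tv)=\mu+\frac{\rho_{Q^*}(z)^2-\rho_{P^*}(z)^2}{2t}+O(t^{-2}).$$
It follows that $\rho_{Q^*}\ge\rho_{P^*}$ on $C^*$.

A loose wall in $C^*$ comes from a loose wall in $C$ whose owners lie in $P'$. These owners belong to $Q$, and hence to $Q'$ because $\mu\ge0$. So $Q^*$ is admissible on $C^*$.

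By induction, $Q^*$ contains an owner of some wall $W^*\subseteq C^*$. This owner is the projection of a point $p_1\in P'$ and of the point $p_1-\mu v\in Q'$. For $z\in W^*$ and large $t$, the point $y=z+tv$ lies in $C$ and has $p_1$ as a nearest neighbor. The triangle inequality gives $h(y)\le\mu$. Thus $\mu$ is attained, a contradiction. Q.E.D.

Applying Theorem 1 to every component of $\Gamma$ gives the following.

**Corollary 1:** If $P\subset\mathbf R^d$ is not collinear, every consistent subset that contains the loose pairs contains all of $P_V$.

Every consistent subset must contain a differently labelled pair whose bisector contains a given wall. If $P$ has only one such pair, that pair cannot be discarded. This is the argument of [RW23], and we now need it only for the loose walls.

**Corollary 2:** Let $P\subset\mathbf R^d$ be non-collinear, with at least two classes. Suppose that $P$ has no loose pair or, more generally, that no loose pair shares its bisector with another differently labelled pair. Then $P_V$ is contained in every consistent subset and is the unique one of minimal size.

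For non-collinear data this includes the minimality theorems of [BPT] and [RW23]. It applies whenever all Delaunay polygons are triangles. It also covers highly degenerate data. For example, take a full box of integer points, labelled according to whether $\sum_i|x_i|\le t$. The Delaunay polygons are unit squares. Around each square the sum takes the values $j,j+1,j+2,j+1$, so there is no loose pair.

### 2.3 Limits of the Theorem

Non-collinearity cannot be dropped. On a line, give $-2,-1,5,6$ one label and $1,2,3$ another. Then $P_V=\{-1,1,3,5\}$, but $\{-2,2,6\}$ is consistent. Nor can any label sequence containing $A,A,B,B$ be permitted unconditionally.

**Theorem 2:** Let a cyclic sequence of labels contain four consecutive terms $A,A,B,B$ with $A\ne B$. There is a data set whose only Delaunay polygon carries this sequence and whose Voronoi edited set is not of minimal size.

**Proof:** Let $p,q$ be the two middle terms. Let $a\ne p$ and $b\ne q$ be the far ends of the maximal runs of equal labels containing $p$ and $q$. Place the sequence on a circle, with $p,q$ at angles $\mp\alpha$ and $a,b$ at angles $\mp\beta$, where $0<\alpha<\beta<\pi$.

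The class regions are unions of sectors, bounded by the rays midway between consecutive points of different classes. The set $P_V$ consists of the ends of the runs, so it contains $a,p,q,b$. If $p$ and $q$ are deleted from $P_V$, then $a$ and $b$ become consecutive and determine the same ray. The smaller set is still consistent. Q.E.D.

## 3. Editing the *k-NN* Rule

### 3.1 The Kernel and Its Covers

Let $k=2m-1$, and call the two classes red and blue. For $Q\subseteq P$, let $r_Q(x)$ and $b_Q(x)$ be the distances from $x$ to the $m$th nearest red and blue points of $Q$. They are infinite if there are too few such points. The rule decides red when $r_Q(x)<b_Q(x)$ and blue when $b_Q(x)<r_Q(x)$.

A point is *generic* if it lies on no bisector of two data points. A subset is consistent if it makes the same decision as $P$ at every generic point. Put $\Omega_R=\{r_P<b_P\}$ and $\Omega_B=\{b_P<r_P\}$. These sets are open, and their closures cover $\mathbf R^d$.

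*Throughout Section 3 we assume that $\Omega_R$ and $\Omega_B$ are nonempty and that distinct red-blue pairs have distinct bisectors.*

A closed ball is *balanced* if it has exactly one data point of each color on its boundary and exactly $m-1$ of each color in its interior. The *kernel* $F$ is the set of data points lying in balanced balls. For $k=1$ it equals $P_V$.

Call a point *ordinary* if at most one bisecting hyperplane passes through it. The other points lie in finitely many flats of codimension two, so every segment is a limit of segments of ordinary points. A segment of ordinary points from $\Omega_R$ to $\Omega_B$ contains a point where $r_P=b_P$. That point is the center of a balanced ball.

The next lemma is essentially the observation of [BK98]. We prove it in our notation.

**Lemma 4:** Every consistent subset $Q$ contains $F$.

**Proof:** Let a balanced ball have $p,q$ on its boundary. Move its center slightly within their bisector to an ordinary point $x$, without changing which data points it contains. Both decisions occur arbitrarily near $x$, so $r_Q(x)=b_Q(x)$. Some red-blue pair of $Q$ lies at this distance from $x$. Since $x$ is ordinary and the bisectors are distinct, this pair is $p,q$. The ball therefore contains $m$ points of $Q$ of each color, and these are all its data points. Q.E.D.

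The kernel prevents every other data point from affecting the vote across the decision boundary.

**Lemma 5:** Let $x\in\Omega_R$, and let $p\in P\setminus F$ lie in the closure of $\Omega_B$. Then $r_F(x)\le|x-p|$ and $b_F(x)\le|x-p|$. The same holds with the two regions exchanged.

**Proof:** Take a segment of ordinary points from $\Omega_R$ to $\Omega_B$ whose ends are within $\delta$ of $x$ and $p$. It contains the center $y$ of a balanced ball. This ball excludes $p$, so its $2m$ data points are within
$$|x-y|+|y-p|\le|x-p|+4\delta$$
of $x$. Let $\delta\to0$. Q.E.D.

Let $Y_R$ be the set of red points of $P\setminus F$ outside the closure of $\Omega_B$. Call $S\subseteq Y_R$ a *red cover* if, for every generic $x\in\Omega_R$, the open ball with center $x$ and radius $b_F(x)$ contains at least $m$ red points of $F\cup S$. Define $Y_B$ and *blue covers* symmetrically.

**Theorem 3:** Under the assumptions of this section, in any dimension, the minimal-size consistent subsets are exactly the sets $F\cup S_R\cup S_B$, where $S_R$ is a smallest red cover and $S_B$ is a smallest blue cover. The union of $F$ with any red cover and any blue cover is consistent.

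**Proof:** Let $Q$ be consistent. By Lemma 4 it contains $F$. For generic $x\in\Omega_R$ we have $r_Q(x)<b_Q(x)\le b_F(x)$, so at least $m$ red points of $Q$ are closer to $x$ than $b_F(x)$. By Lemma 5 they belong to $F\cup Y_R$. Thus $Q\cap Y_R$ is a red cover, and similarly $Q\cap Y_B$ is a blue cover.

Conversely, let $Q=F\cup S_R\cup S_B$ for two covers, and let $x\in\Omega_R$ be generic. The points of $S_B$ lie in the closure of $\Omega_B$, so Lemma 5 gives $b_Q(x)=b_F(x)$. The red cover gives $r_Q(x)<b_F(x)$. Hence $Q$ decides red at $x$. The blue case is symmetric. Q.E.D.

### 3.2 An Editing Algorithm in the Plane

The distance ranking of the data is constant on each face of the arrangement of bisectors. In the plane, each cover is therefore defined by $O(n^4)$ discs.

We compute the covers by local search, a method developed for geometric covering and packing in [MR10], [CH12] and extended to capacities and demands in [BGRR18], [RR22]. The analysis below adapts their separator argument.

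<u>Algorithm Kernel Editing</u>

**Begin**

*Step 1:* Construct the arrangement of bisectors. Obtain $F$ from its edges, and obtain $Y_R$, $Y_B$ and the discs from its faces.

*Step 2:* Set $S_R=Y_R$. While some $\sigma$ or fewer points of $S_R$ can be replaced by a smaller number of points of $Y_R$ so that it remains a red cover, make the replacement.

*Step 3:* Compute $S_B$ in the same way.

*Step 4:* Return $F\cup S_R\cup S_B$.

**End**

**Theorem 4:** Let $d=2$ and $0<\varepsilon\le1$. Under the assumptions of this section, and for a suitable $\sigma=O(k^5/\varepsilon^2)$, the algorithm returns a consistent subset of at most $1+\varepsilon$ times the minimal size. It runs in time $n^{O(k^5/\varepsilon^2)}$.

**Proof:** The initial sets are covers because $P$ is consistent. There are at most $n$ replacements, each found in time $n^{O(\sigma)}$. By Theorem 3 it remains to compare the red cover $S$ that is returned with a smallest red cover $T$.

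Set aside their common points, counting them along with $F$. Then $S$ and $T$ are disjoint, and each disc demands at most $m$ further points. Put $U=S\cup T$ and $N=|U|$. If $N\le\sigma$, local optimality gives $|S|\le|T|$. Assume $N>\sigma\ge m$.

The order-$m$ Voronoi diagram of $U$ divides the plane into convex cells according to the set of $m$ nearest points. It has $O(mN)$ cells [Le82]. This bound also holds for degenerate sets, since every cell survives a small perturbation.

The adjacency graph of the cells is planar. By [Fr87], for any $\kappa\ge2$ its vertices can be covered by groups of at most $\kappa$ vertices, with both ends of every edge in a common group. Moreover, call a cell a *border* cell if it lies in several groups. Then the number of border cells, summed over the groups, is $O(mN/\sqrt\kappa)$. Take $\sigma=m\kappa$.

Let $Z_i$ be the union of the $m$-sets of the border cells of group $i$. Then $\sum_i|Z_i|=O(m^2N/\sqrt\kappa)$.

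For each $p\in U$ choose a generic point $p^\circ$ very near $p$, such that the segments from the disc centers to $p^\circ$ avoid the vertices of the diagram. Let $U_i$ consist of the points $p$ for which $p^\circ$ lies in a non-border cell of group $i$. The sets $U_i$ are disjoint and have at most $\sigma$ points each. Every point of $U$ lies in some $U_i$ or some $Z_i$.

We claim that
$$S_i=(S\setminus U_i)\cup(T\cap U_i)\cup Z_i$$
meets the demand of every disc $D$. This is clear if $D$ contains $m$ points of $Z_i$, so suppose that it contains fewer.

Let $x$ be the center of $D$, and let $p\in(D\cap U)\setminus Z_i$. Suppose that the segment $xp^\circ$ meets a border cell of group $i$ at $y$. The $m$ points of that cell are no farther from $y$ than $p$ is. They are therefore within $|x-p|+2|p-p^\circ|$ of $x$. Since $D$ is open and $p^\circ$ is sufficiently near $p$, they lie in $D$, a contradiction.

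Thus $x$ lies in a non-border cell of group $i$ if and only if $p^\circ$ does. If $x$ does, then $D\cap U\subseteq U_i\cup Z_i$, and so $S_i\supseteq T\cap D$. If it does not, then $D\cap U_i\subseteq Z_i$, and so $S_i\supseteq S\cap D$. This proves the claim.

Local optimality now gives $|S\cap U_i|\le|T\cap U_i|+|Z_i|$. Summing,
$$|S|\le|T|+2\sum_i|Z_i|=|T|+O(m^2/\sqrt\kappa)\,(|S|+|T|).$$
A suitable $\kappa=O(m^4/\varepsilon^2)$ gives $|S|\le(1+\varepsilon)|T|$. Restoring the common points preserves this bound. The blue cover is treated in the same way. Q.E.D.

Raman and Ray [RR22] give a polynomial-time $(2+\varepsilon)$-approximation for choosing the fewest given points that meet arbitrary demands of discs in the plane. By Theorem 3, their algorithm yields the factor $2+\varepsilon$ for planar editing even when $k$ is part of the input.

### 3.3 The Difficulty of Exact Minimization

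For $k=1$ the smallest covers are empty, and Theorem 3 reduces to the minimality of Voronoi editing. For larger $k$ the factor $1+\varepsilon$ cannot be replaced by $1$ in polynomial time unless P = NP.

**Theorem 5:** For every fixed odd $k\ge3$ and $d\ge2$, finding a minimal-size consistent subset for the two-class *k-NN* rule is NP-hard. This holds even if no three data points are collinear and no four are cocircular.

**Proof:** It suffices to take $d=2$. For data lying in a plane, the distance ranking depends only on the projection of the query onto that plane.

*(a) A covering instance.* Vertex cover is NP-hard for planar graphs of maximum degree three [GJ77]. Such a graph can be drawn in polynomial time, without crossings, along the lines of an integer grid of polynomial size [Va81]. Enlarge the drawing tenfold. Put a node at each of its integer points, and one more on each edge at distance $4.5$ from one end. Every edge receives an even number of new nodes. The vertex cover number of the resulting graph $H$ therefore exceeds the original one by half the number of new nodes.

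For each edge $uv$ of $H$, take the disc $D$ of radius $0.6|u-v|$ centered at its midpoint. It contains no nodes except $u$ and $v$. Its circle has an arc outside all the other discs. One such arc surrounds the point displaced from the center by $0.36|u-v|$ along the edge, away from any incident bend or junction, and by $0.48|u-v|$ across it.

Choose three rational points on this arc. Two are called the *pins* of $D$. Around the third put a very small disc $D'$ of rational radius. Place $m-1$ coincident points inside $D'\cap D$ and one point inside $D'\setminus D$. Give $D'$ two rational pins on its circle, outside $D$.

Let $Y$ be the multiset of the nodes and these new points. A subset of $Y$ has at least $m$ points in every disc exactly when it contains all the new points and a vertex cover of $H$. Finding a smallest such subset is thus NP-hard.

Only finitely many local configurations are needed, up to translation. Hence there is a constant $\gamma>0$ such that:

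- all radii lie in $[\gamma,1/\gamma]$;
- every point of $Y$ is at least $\gamma$ from every circle;
- every pin is at least $\gamma$ from every other pin and from every disc except its own.

*(b) The data set.* Color $Y$ red. Let $s$ be a sufficiently small positive rational constant. The constants implied below depend only on $\gamma$. At each pin use orthonormal coordinates, with the origin at the pin and the second axis pointing to the center of its disc. Place

- a *tip* of $m-1$ blue points at $(0,0)$;
- a *core* of $m$ blue points at $(0,-s)$;
- three *guards*, each of $m$ red points, at $(2s,0)$, $(-2s,0)$ and $(0,-2s)$.

Let $G$ consist of all these points, and put $P=G\cup Y$. Move each point by at most $s^3$ so that the points become distinct, with no three collinear and no four cocircular. This takes polynomial time: choose them in turn from a fine grid, avoiding the lines and circles determined by earlier points. Distinct pairs now have distinct bisectors, since two pairs with a common bisector are collinear or cocircular.

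*(c) The kernel contains $G$.* The segment from $(0,-s)$ to $(0,-2s)$ runs from $\Omega_B$ to $\Omega_R$. Along it, the $m$ nearest blue points form the core and the $m$ nearest red points form the guard at $(0,-2s)$. A nearby segment of ordinary points therefore gives a balanced ball containing both.

The segments from $(\pm s/2,0)$ to $(\pm2s,0)$ also run from $\Omega_B$ to $\Omega_R$. Along them, the $m$ nearest blue points include the tip, and the $m$ nearest red points form the guard at $(\pm2s,0)$. Hence $G\subseteq F$.

*(d) Where a blue point can help to win a vote.* For a blue point $b$, let $A(b)$ be the set of points $x$ such that fewer than $m$ guard points are strictly closer to $x$ than $b$ is. This set is star-shaped about $b$. If $x\in A(b)$, every guard contains a point $g$ with $|x-b|\le|x-g|$.

Let $b$ belong to the pin $w$ of a disc with center $o$, radius $R$ and second pin $w'$. Write $x=(\xi,\eta)\in A(b)$ in the coordinates at $w$, and assume for now that $|x-w|\le2/\gamma$. We square the inequalities $|x-b|\le|x-g|$.

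If $b$ is a core point, the three guards at $w$ give $\eta\pm2\xi\le O(s)$ and $-\eta\le O(s)$. So $x$ is within $O(s)$ of $w$.

If $b$ is a tip point, they give $|\xi|=O(s)$ and $\eta\ge-O(s)$. A guard at $w'$ gives
$$2\langle x-o,w'-w\rangle=|x-w|^2-|x-w'|^2\le O(s).$$
The second coordinate of $w'-w$ is $|w'-w|^2/(2R)\ge\gamma^3/2$. Hence $\eta\le R+O(s)$, and $x$ is within $O(s)$ of the radius $wo$.

In neither case can $|x-w|$ equal $2/\gamma$. Since $A(b)$ is star-shaped, these conclusions hold on all of $A(b)$.

*(e) If $S\subseteq Y$ has at least $m$ points in every disc, then $Q=G\cup S$ is consistent.* The set $Q$ contains all blue points, so $P$ decides red wherever $Q$ does. Suppose that $Q$ decides blue at a generic point $x$. Let $Z$ be the closed disc about $x$ through the $m$th nearest blue point. Then $x\in A(b)$ for every blue $b\in Z$.

If $Z$ contains a core point, then by (d) it lies within $O(s)$ of a pin. It then misses $Y$, and $P$ also decides blue.

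Otherwise $Z$ contains tip points of two different pins, since one tip has only $m-1$ points. Let $w$ be the pin of the tip point on the boundary of $Z$, and let $D$ be its disc. By (d), $Z$ lies within $O(s)$ of $D$. The other pin must therefore be the second pin $w'$ of $D$. Now $x$ is within $O(s)$ of both radii $wo$ and $w'o$, and hence within $O(s)$ of $o$. So $Z$ contains all points of $Y$ in $D$, including $m$ points of $S$. This contradicts the blue decision of $Q$.

*(f) Every consistent subset $Q$ has this form.* By (c) and Lemma 4, $G\subseteq Q$. Let $x$ be a generic point within $s^3$ of the center of a disc $D$ of radius $R$. The two tips of $D$ have $2m-2\ge m$ points, so $b_Q(x)=b_P(x)=R+O(s^3)$. Every guard point is at distance at least $\sqrt{R^2+4s^2}-O(s^3)$ from $x$, which is larger.

The red points closer to $x$ than $b_P(x)$ are therefore exactly the points of $Y$ in $D$. There are at least $m$ of them, so $P$ decides red. Hence $Q$ must contain $m$ of them.

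The minimal size is thus $|G|$ plus the optimum of the covering instance in (a). Q.E.D.

## 4. Concluding Remarks

For the *NN*-rule and non-collinear data, the pattern $A,A,B,B$ on a Delaunay polygon is the only possible obstacle to the minimality of Voronoi editing. Its absence can be checked while the Voronoi diagram is scanned, in $O(n\log n)$ total time in the plane. Its presence does not by itself imply that a smaller subset exists.

For the two-class *k-NN* rule with odd $k$ and distinct bisectors, the kernel takes the place of the Voronoi edited set, and the remaining choices form two independent covering problems. We have not determined how well these can be approximated in three or more dimensions. Votes among three or more classes also remain open. There a point may help one class by displacing a voter of another, so Theorem 3 does not carry over directly.
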